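# Optimal Worst-Case Rates for Common Solutions of Monotone Variational Inequalities When an Unknown One of the Operators Is Regular

Claude

*Autonomous unpublished manuscript*

**Abstract:** Experiments with the parallel viscosity subgradient extragradient method suggest that variational inequalities with a common solution can be solved together as fast as the best of them alone. We show that no method based on operator evaluations can guarantee this, and we determine the loss. Consider a fixed number $N\ge2$ of monotone Lipschitz operators. Suppose that one of them, used alone, gives an error of at most $Rn^{-\nu}$ at every step $n$, where $R$ and $\nu\in(0,1]$ are known but the index of the operator is not. Then the best dimension-free bound on the distance to the solution after $n$ evaluations has exact order $Rn^{-\nu(2\nu+1)/(2\nu+2)}$. In particular, the rate $1/n$ drops to $n^{-3/4}$. The lower bound covers randomized and parallel methods, and it holds even when all the inequalities have the same unique solution. For unconstrained affine problems and deterministic methods, we also find the exact order, and a loss occurs precisely when $\nu\ge1/2$. For unconstrained least squares restoration with exact data, there is no loss.

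**Keywords:** common solution of variational inequalities; subgradient extragradient method; monotone mapping; source condition; oracle complexity

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex, with metric projection $P_C$. The operators $A:H\to H$ under study are *monotone* and *$L$-Lipschitz* for a fixed $L\ge1$:
$$\langle Ax-Ay,x-y\rangle\ge0,\qquad \|Ax-Ay\|\le L\|x-y\|\qquad(x,y\in H).$$
We write $VI(C,A)$ for the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

Censor, Gibali and Reich [1] replaced the second projection of Korpelevich's extragradient method [2] by a projection onto a half-space. Shehu and Iyiola [3] combined this with a line search and a viscosity term. For fixed $\rho,\mu\in(0,1)$, their *step* for $A$ at $x$ produces the triple $(\lambda,y,z)$ given by
$$\begin{cases}y=P_C(x-\lambda Ax),\\ z=P_T(x-\lambda Ay),\qquad T=\{v:\langle x-\lambda Ax-y,v-y\rangle\le0\},\end{cases}\tag{1}$$
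where $\lambda$ is the largest of $1,\rho,\rho^2,\dots$ for which $\lambda\|Ax-Ay\|\le\mu\|x-y\|$.

The common solution problem [4] asks for a point of $F=\bigcap_{i=1}^NVI(C,A_i)$, which is assumed nonempty. Let $Z_i(x)$ denote the point $z$ in (1) for $A=A_i$. Suantai, Peeyada, Yambangwai and Cholamjiak [5] proved, for a contraction $f$ and suitable weights, the strong convergence of the parallel iteration
$$x_{m+1}=\alpha_m^0f(x_m)+\sum_{i=1}^N\alpha_m^iZ_i(x_m).\tag{2}$$
They then ran (2) on every subfamily of three operators. They reported that several operators give fewer iterations, and smaller restoration errors, than a single one.

We ask whether this observation can be made a theorem, for (2) or for any other method. Fix $u\in H$ and let $x^*=P_Fu$. Taking $f\equiv u$ and only the operator $A_i$ gives the *single run*
$$x_1^i=u,\qquad x_{m+1}^i=\frac1{m+1}u+\frac m{m+1}Z_i(x_m^i).\tag{3}$$
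Let also $x^i(\beta)$ be the Lavrentiev regularized solution, that is, the unique solution of the variational inequality for $x\mapsto A_ix+\beta(x-u)$. Given $R>0$ and $\nu\in(0,1]$, we assume that some index $j$ satisfies one of two regularity conditions:

**(C1)** $\|x_m^j-x^*\|\le Rm^{-\nu}$ for all $m\ge1$.

**(C2)** $\|u-x^*\|\le R$, and $\|x^j(\beta)-x^*\|\le R\beta^\nu$ for all $\beta\in(0,1]$.

Condition (C1) says that one of the single runs is fast. Condition (C2) refers to no algorithm. For a linear equation $B_jx=b_j$, it follows from the source condition $x^*-u\in\operatorname{ran}B_j^\nu$, and for $\nu=1$ the two are equivalent (Plato [6]). For nonlinear equations, such rates follow from the source conditions of Hofmann, Kaltenbacher and Resmerita [7].

A *method* knows $C,u,L,R,\nu$ and which condition is assumed, but it does not know $j$. It learns about the operators only by evaluating them, and all other computations are free. Evaluations at points chosen simultaneously form a *round*. The error of a method is the distance from its output to $x^*$.

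If $j$ were known, $O(n)$ evaluations would give an error $O(Rn^{-\nu})$. For fixed $N\ge2$, unknown $j$ and unrestricted dimension, we prove that the optimal worst-case error after $n$ evaluations has the following order.

| Problem class | Range of $\nu$ | Optimal error |
|---|---|---|
| Monotone and Lipschitz | $0<\nu\le1$ | $R\,n^{-\nu(2\nu+1)/(2\nu+2)}$ |
| Monotone and affine, $C=H$ | $0<\nu<1/2$ | $R\,n^{-\nu}$ |
| Monotone and affine, $C=H$ | $\nu=1/2$ | $R\sqrt{(\log n)/n}$ |
| Monotone and affine, $C=H$ | $1/2<\nu\le1$ | $R\,n^{-(2\nu+1)/4}$ |

One deterministic parallel algorithm attains all four bounds. The first lower bound holds for randomized methods. The other three hold for deterministic methods, even if these may also apply the adjoint matrices.

The closest earlier work is of two kinds. Systems of monotone equations have been regularized by Buong [8], who singles out one operator in advance, and by the parallel schemes of Anh, Buong and Hieu [9]. Lower bounds are known for one linear equation under a source condition (Nemirovsky [10]) and for residuals of monotone and fixed point problems [11–13]. A residual can be evaluated, so choosing the best of several candidates is then immediate. The distance to $x^*$ cannot be evaluated, and to our knowledge the resulting cost has not been determined before. It resembles the price of adaptation in statistics [14], although our data contain no noise.

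## 2. Preliminaries

The letter $K$ denotes positive constants that depend only on $\nu,L,\rho,\mu$ and may change from line to line. Let $N_C$ be the normal cone of $C$. The operator $M_i=A_i+N_C$ is monotone, and its zeros form $VI(C,A_i)$.

The first lemma is the basic estimate of [1,3], written in the hybrid proximal extragradient form of Solodov and Svaiter [15].

**Lemma 1.** *The step (1) uses at most $K$ evaluations, and $\rho\mu/L\le\lambda\le1$. Put $g=x-z$. Then $g/\lambda\in(A+N_C)y$, $\|z-y\|\le\mu\|x-y\|$, and*
$$\|z-v\|^2\le\|x-v\|^2-2\langle g,y-v\rangle-(1-\mu^2)\|x-y\|^2\qquad(v\in H).\tag{4}$$
*If $v\in VI(C,A)$, then $\langle g,y-v\rangle\ge0$, $\|z-v\|\le\|x-v\|$ and $\|y-v\|\le K\|x-v\|$.*

**Proof.** Every trial value $\lambda\le\mu/L$ is accepted, which gives the first assertion. The vector $a=x-\lambda Ax-y$ lies in $N_C(y)$, and $x-\lambda Ay-z$ is a nonnegative multiple of $a$. Hence $g\in\lambda Ay+N_C(y)$. Since $y=P_T(x-\lambda Ax)$, we have $\|z-y\|\le\lambda\|Ax-Ay\|\le\mu\|x-y\|$. Now (4) follows from
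$$\|z-v\|^2-\|x-v\|^2=\|z-y\|^2-\|x-y\|^2-2\langle g,y-v\rangle .$$
The last assertions follow from monotonicity and (4). □

**Lemma 2.** *Under either (C1) or (C2), at most $Kn$ evaluations of each $A_i$ suffice to compute points $c_1,\dots,c_N$ such that $\|c_j-x^*\|\le2Rn^{-\nu}$.*

**Proof.** Under (C1), take $c_i=x_n^i$.

Under (C2), apply the step (1) to $A_i+\beta(\cdot-u)$, where $\beta\le1$. For $v=x^i(\beta)$, strong monotonicity and (4) give
$$\|z-v\|^2\le\|x-v\|^2-2\lambda\beta\|y-v\|^2-(1-\mu^2)\|x-y\|^2\le(1-\beta/K)\|x-v\|^2 .$$
Thus $K/\beta$ repetitions of $x\mapsto z$ divide the distance to $x^i(\beta)$ by at least $5$. Starting from $u$, do this successively for $\beta=1,\frac12,\frac14,\dots$, and stop after the first stage with $\beta\le1/n$. The cost is at most $Kn$.

For $i=j$, every stage ends within $R\beta^\nu$ of $x^j(\beta)$. Indeed, the first stage starts within $2R$ of its target. By induction, a later stage starts within $2R(2\beta)^\nu+R\beta^\nu\le5R\beta^\nu$ of its target. Take $c_i$ to be the final point. □

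The next lemma turns either rate condition into an inequality in the spirit of the variational source conditions of [7].

**Lemma 3.** *Let $x^*=0$ and $R=1$, and let $j$ satisfy (C1) or (C2). For every integer $m\ge1$, there are $G,\bar y\in H$ and $\Lambda\in(0,2m]$ such that $\|G-u\|\le Km^{-\nu}$, $\|\bar y\|\le Km^{-\nu}$, and*
$$\langle G,y\rangle\le Km^{-\nu}+\Lambda\langle w,y-\bar y\rangle\qquad\text{whenever }w\in M_jy.\tag{5}$$
*If $C=H$ and $A_j$ is linear, then moreover $G=\Lambda A_j\bar y$.*

**Proof.** Both conditions imply $\|u\|\le1$. Under (C2), take $\bar y=x^j(1/m)$, $G=u-\bar y$ and $\Lambda=m$. Then $G/\Lambda\in M_j\bar y$ and $\langle G,\bar y\rangle\le m^{-\nu}$, so (5) follows from monotonicity.

Under (C1), write $x_l=x_l^j$, let $(\lambda_l,y_l,z_l)$ be the step at $x_l$, and put $g_l=x_l-z_l$. By (3),
$$z_l=x_{l+1}-\frac{u-x_{l+1}}l,\qquad g_l=x_l-x_{l+1}+\frac{u-x_{l+1}}l .$$
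All sums below run over $m\le l<2m$. Put $s=\sum1/l\in[\frac12,1]$ and
$$G=\frac1s\sum g_l,\qquad\Lambda=\frac1s\sum\lambda_l,\qquad\bar y=\frac{\sum\lambda_ly_l}{\sum\lambda_l}.$$
The bounds on $G-u$ and $\bar y$ follow from (C1), telescoping and Lemma 1. By (4),
$$2\langle g_l,y_l\rangle\le\|x_l\|^2-\|z_l\|^2\le\|x_l\|^2-\|x_{l+1}\|^2+2m^{-\nu}/l,$$
so $\sum\langle g_l,y_l\rangle\le2m^{-\nu}$. For $w\in M_jy$, monotonicity gives
$$\langle g_l,y\rangle\le\langle g_l,y_l\rangle+\lambda_l\langle w,y-y_l\rangle .$$
Summing and dividing by $s$ proves (5). In the unconstrained linear case, $g_l=\lambda_lA_jy_l$, and hence $G=\Lambda A_j\bar y$. □

## 3. Main Results

The following algorithm tests each pair of candidates by a run that starts at their midpoint and is pulled weakly towards $u$. Each test is summarized by one half-space, as in the accuracy certificates of [16]. The last step projects $u$ onto an outer approximation, an idea due to Haugazeau [17].

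**Algorithm 1.** *Let an integer $n\ge4$ and a number $\gamma>0$ be given.*

**Step 1.** Compute $c_1,\dots,c_N$ as in Lemma 2.

**Step 2.** For all pairs $(i,k)\in\{1,\dots,N\}^2$ in parallel, set $p_1=(c_i+c_k)/2$. For $m=1,\dots,n$, let $(\lambda_m,y_m,z_m)$ be the step (1) for $A_k$ at $p_m$, and set
$$p_{m+1}=z_m+\gamma\lambda_m(u-c_k).$$
Record the set
$$H_{ik}=\Big\{v\in H:\sum_{m=1}^n\langle p_m-z_m,y_m-v\rangle\ge0\Big\}.$$

**Step 3.** Return a point $\hat x$ nearest to $u$ in
$$\Big(\bigcap_{i,k}H_{ik}\Big)\cap\bigcup_i\{v:\|v-c_i\|\le2Rn^{-\nu}\}.\tag{6}$$

By Lemmas 1 and 2, the set (6) contains $x^*$. It is a finite union of closed convex sets, so $\hat x$ exists. The algorithm makes at most $KN^2n$ evaluations in at most $Kn$ rounds.

Define
$$q_n=\sum_{k=1}^nk^{-\nu-1/2}.$$
This sum has order $n^{1/2-\nu}$, $\log n$ or $1$, according as $\nu<\frac12$, $\nu=\frac12$ or $\nu>\frac12$.

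**Theorem 1.** *Assume that some index $j$ satisfies (C1) or (C2), and that Step 1 uses the corresponding construction.*

*(a) If $\gamma=n^{-(2\nu+1)/(\nu+1)}$, then*
$$\|\hat x-x^*\|\le KR\,n^{-\nu(2\nu+1)/(2\nu+2)}.$$

*(b) If $C=H$, the operators are affine, and $\gamma=n^{-\nu-1/2}/q_n$, then*
$$\|\hat x-x^*\|\le KR\,(n^{-\nu-1/2}q_n)^{1/2}.$$

**Proof.** Replacing $A_i$ by $R^{-1}A_i(x^*+R\,\cdot)$, and transforming $C$ and $u$ accordingly, we may assume that $x^*=0$ and $R=1$. Put
$$\varepsilon=n^{-\nu},\qquad\Delta=\frac{\varepsilon^2}{\gamma n}.$$
Then $\Delta=\gamma^\nu$ in (a) and $\Delta=\gamma q_n^2$ in (b). In both cases we must prove $\|\hat x\|^2\le K\Delta$. Using $q_n\ge\max\{1,n^{1/2-\nu}\}$ in (b), we have in both cases
$$\gamma n\le1,\qquad\gamma\le\Delta,\qquad\varepsilon^2\le\Delta .$$

We first find $G,\bar y\in H$ and $0<\Lambda\le1/(2\gamma)$ such that
$$\|G-u\|\le K\varepsilon,\qquad\|\bar y\|\le K\varepsilon,\qquad\langle u,\bar y\rangle\ge-K\Delta,\tag{7}$$
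$$\langle G,y\rangle\le K\Delta+\Lambda\langle w,y-\bar y\rangle\qquad(w\in M_jy).\tag{8}$$

**Case (a).** Apply Lemma 3 with $m=\lfloor1/(4\gamma)\rfloor\ge1/(8\gamma)$. Since $m^{-\nu}\le8\Delta\le8\varepsilon$, both (7) and (8) hold.

**Case (b).** Here $B=A_j$ is linear. For every $m$, Lemma 3 provides a vector $\eta_m$ with
$$\|u-B\eta_m\|\le Km^{-\nu},\qquad\|\eta_m\|\le Km^{1-\nu}.$$
The function $|x|_B=\langle Bx,x\rangle^{1/2}$ is a seminorm, and $|x|_B^2\le\|Bx\|\|x\|$. Hence $|\eta_1|_B\le K$ and $|\eta_{2m}-\eta_m|_B\le Km^{1/2-\nu}$. Choose the integer $r$ with $n/2<2^r\le n$, and put $\eta=\eta_{2^r}$. Then
$$|\eta|_B\le K\sum_{t=0}^r2^{t(1/2-\nu)}\le Kq_n .$$
Take $G=B\eta$, $\bar y=2\gamma\eta$ and $\Lambda=1/(2\gamma)$. We have $\|\bar y\|\le K\gamma n\varepsilon\le K\varepsilon$ and
$$0\le\langle G,\bar y\rangle=2\gamma|\eta|_B^2\le K\Delta .$$
It follows that $\langle u,\bar y\rangle\ge\langle u-G,\bar y\rangle\ge-K\varepsilon^2$, so (7) holds. Inequality (8) follows from $\langle By-B\bar y,y-\bar y\rangle\ge0$.

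The rest of the proof is common to both cases. Since $0$ belongs to (6), we have $\|u-\hat x\|\le\|u\|$, that is,
$$\|\hat x\|^2\le2\langle u,\hat x\rangle.\tag{9}$$
Choose $i$ with $\|\hat x-c_i\|\le2\varepsilon$, and consider the run of Step 2 for the pair $(i,j)$. Its starting point satisfies $\|p_1-\hat x/2\|\le2\varepsilon$. Put $\tilde u=u-c_j$ and $g_m=p_m-z_m$. For $l\le n$, define
$$s_l=\sum_{m\le l}\lambda_m,\qquad\Psi_l(v)=\sum_{m\le l}\langle g_m,y_m-v\rangle,\qquad\Theta=\max_{m\le n+1}\|p_m\|.$$
Then $\|\tilde u\|\le3$. By Lemma 1, $\Psi_l(0)\ge0$ and $\|y_m\|\le K\Theta$.

Expand $\|p_{m+1}-v\|^2=\|z_m-v+\gamma\lambda_m\tilde u\|^2$, and use (4) together with
$$2\gamma\lambda_m\langle\tilde u,z_m-y_m\rangle\le6\gamma\|p_m-y_m\|\le(1-\mu^2)\|p_m-y_m\|^2+K\gamma^2 .$$
Summing over $m\le l$ and using $n\gamma^2\le\gamma n\Delta$, we obtain for every $v\in H$
$$\|p_{l+1}-v\|^2+2\Psi_l(v)+2\gamma s_l\langle\tilde u,v\rangle\le\|p_1-v\|^2+2\gamma\sum_{m\le l}\lambda_m\langle\tilde u,y_m\rangle+K\gamma n\Delta.\tag{10}$$

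Next, apply (8) to $g_m/\lambda_m\in M_jy_m$. Since $\|\tilde u-G\|\le K\varepsilon$, this gives
$$\lambda_m\langle\tilde u,y_m\rangle\le K(\Delta+\varepsilon\Theta)+\Lambda\langle g_m,y_m-\bar y\rangle .$$
We have $\sum_{m\le l}g_m=p_1-p_{l+1}+\gamma s_l\tilde u$, and (7) implies $\langle\tilde u,\bar y\rangle\ge-K\Delta$. As $2\gamma\Lambda\le1$, it follows that
$$2\gamma\sum_{m\le l}\lambda_m\langle\tilde u,y_m\rangle\le\Psi_l(0)+K\varepsilon\|p_{l+1}-p_1\|+K\gamma n(\Delta+\varepsilon\Theta).$$
The function $\Psi_l$ is affine, so $2\Psi_l(v)-\Psi_l(0)=\Psi_l(2v)$. Therefore (10) yields
$$\begin{aligned}&\|p_{l+1}-v\|^2+\Psi_l(2v)+2\gamma s_l\langle\tilde u,v\rangle\\&\qquad\le\|p_1-v\|^2+K\varepsilon\|p_{l+1}-p_1\|+K\gamma n(\Delta+\varepsilon\Theta).\end{aligned}\tag{11}$$

We use (11) twice. Taking $v=0$ and all $l\le n$ gives $\Theta^2\le\|p_1\|^2+K\varepsilon\Theta+K\varepsilon^2$. Thus $\Theta\le K(\|\hat x\|+\varepsilon)$.

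Now take $v=\hat x/2$ and $l=n$. Then $\Psi_n(2v)\ge0$, because $\hat x\in H_{ij}$. Since $\|p_1-v\|\le2\varepsilon$, the first two terms on the right of (11) sum to at most $\|p_{n+1}-v\|^2+K\varepsilon^2$. Recall that $\varepsilon^2=\gamma n\Delta$. Dividing by $\gamma s_n\ge\gamma n/K$, we get
$$\langle\tilde u,\hat x\rangle\le K(\Delta+\varepsilon\|\hat x\|).$$
Together with (9) and $\|u-\tilde u\|\le2\varepsilon$, this gives $\|\hat x\|^2\le K(\Delta+\varepsilon\|\hat x\|)$. Hence $\|\hat x\|^2\le K\Delta$. □

Two examples show that Theorem 1 cannot be improved. The first one contains two nearly parallel lines, each shifted by an amount $\Delta$. The signs of the shifts decide which operator is regular, and reversing them moves the solution by about $\sqrt\Delta$. These signs are hidden at the end of a chain of length $n$.

Chains are a standard tool in lower bounds [10,12]. The use of thresholds and random rotations comes from Woodworth and Srebro [18], and the treatment of large queries is adapted from [19].

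**Example 1.** Let $n\ge4$, and put
$$h=n^{-\nu-1/2},\quad\Delta=n^{-\nu(2\nu+1)/(\nu+1)},\quad\sigma=\Delta^{(1-\nu)/\nu},\quad\delta=\frac h{16n},\quad\ell=\frac\mu6 .$$
These numbers lie in $(0,1]$ and satisfy
$$h=\sqrt\sigma\,\Delta,\qquad\sqrt\sigma\,h=\sigma\Delta=\Delta^{1/\nu}\le1/n.\tag{12}$$
Let $C=H=\mathbb R^2\times\mathbb R^d$ and $u=0$. Fix unit vectors $e_1,e_2\in\mathbb R^2$ with $\langle e_1,e_2\rangle=(1-\Delta)/(1+\Delta)$, and put $p^j=(1+\Delta)e_j$. With $\varsigma_{ij}=1$ for $i=j$ and $\varsigma_{ij}=-1$ otherwise, we have
$$\langle e_i,p^j\rangle=1+\varsigma_{ij}\Delta,\qquad\|p^1-p^2\|^2=4\Delta(1+\Delta).\tag{13}$$

Write $\vartheta_a(t)=\operatorname{sign}(t)\max\{|t|-a,0\}$ and $\varphi(t)=\sigma t+\vartheta_\Delta(t)$. Let $\Pi$ be the projection of $\mathbb R^d$ onto the ball of radius $4$ about $0$. For orthonormal $v_1,\dots,v_n\in\mathbb R^d$, define
$$\chi_k(w)=\vartheta_\delta(\langle v_k,\Pi w\rangle),\qquad\Gamma(w)=(h+n\delta)v_1+\sum_{k<n}\chi_k(w)v_{k+1}.$$
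For a hidden index $j\in\{1,2\}$, the operators $A_1,A_2$ are
$$A_i(p,w)=\ell\begin{pmatrix}\big[\varphi(\langle e_i,p\rangle-1)-\varsigma_{ij}\sqrt\sigma\,\chi_n(w)\big]e_i+\frac h4\big[hp-\chi_n(w)p^j\big]\\[1mm] w-\Gamma(w)\end{pmatrix}.\tag{14}$$

**Theorem 2.** *Let $N\ge2$, $n\ge4$ and $J\ge1$. There is a finite-dimensional space $H$ with the following property. For every randomized method that uses $n$ rounds, evaluating all operators at up to $J$ points in each round, there is an instance with $C=H$ and $u=0$ such that:*

1. *the operators are monotone and $1$-Lipschitz, and each has the same unique zero $x^*$;*
2. *some index satisfies both (C1) and (C2);*
3. *with probability at least $1/3$, the error is at least $K^{-1}R\,n^{-\nu(2\nu+1)/(2\nu+2)}$.*

**Proof.** We use Example 1, repeating $A_1$ if $N>2$. It suffices to obtain (C1) and (C2) with some $K$ in place of $R$, together with an error of at least $\sqrt\Delta$. The dilation $A_i\mapsto sA_i(\cdot/s)$ with $s=R/K$ then proves the theorem.

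**Monotonicity and the solution.** The terms in (14) have Lipschitz constants that sum to at most $6\ell=\mu$. In particular, (1) always accepts $\lambda=1$, and $Z_i(x)=x-A_i(x-A_ix)$.

For two points, let $\bar p,\bar w,\bar\Gamma,\bar\chi$ be the differences of $p,w,\Gamma(w),\chi_n(w)$. Since $\Pi$ and $\vartheta_\delta$ are nonexpansive, $\|\bar\Gamma\|^2+\bar\chi^2\le\|\bar w\|^2$. Hence
$$\langle\bar w-\bar\Gamma,\bar w\rangle\ge\tfrac12(\|\bar w\|^2-\|\bar\Gamma\|^2)\ge\tfrac12\bar\chi^2 .$$
Put $t=\langle e_i,\bar p\rangle$, and note that $\|p^j\|\le2$. After division by $\ell$, the first component of (14) contributes at least
$$\big(\sigma t^2-\sqrt\sigma|t||\bar\chi|\big)+\tfrac14\big(h^2\|\bar p\|^2-2h\|\bar p\||\bar\chi|\big)\ge-\tfrac12\bar\chi^2$$
to the inner product in the definition of monotonicity. Thus $A_i$ is monotone.

Let $V=\operatorname{span}\{v_k\}$. For vectors in $V$, coordinates and the norm $\|\cdot\|_\infty$ refer to this basis. If $w=\Gamma(w)$, then $w\in V$ and $2h\ge w_1\ge\dots\ge w_n\ge0$, so $\Pi w=w$. It follows that the only fixed point of $\Gamma$ is
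$$w^*=\sum_k\big(h+(n+1-k)\delta\big)v_k .$$
It satisfies $\|w^*\|_\infty\le2h$, $\|w^*\|\le2n^{-\nu}$ and $\chi_n(w^*)=h$. By (12) and (13), $x^*=(p^j,w^*)$ is a zero of both operators, and $\|x^*\|\le3$. It is the only zero of each, because the first component of (14) is strongly monotone in $p$.

**Condition (C1) for the component $w$.** Let $(p_m,w_m)$ be the single run for $A_j$. Then $w_m$ is itself the run (3) for the monotone operator $\ell(I-\Gamma)$. By Lemma 1 and the nonexpansiveness of $\Gamma$, both $w_m$ and the intermediate point $w_m'=(1-\ell)w_m+\ell\Gamma(w_m)$ stay in
$$U=\{w\in V:\|w-w^*\|\le\|w^*\|\}.$$
On $U$, the projection $\Pi$ is the identity.

Let $S$ be the shift given by $Sv_k=v_{k+1}$ and $Sv_n=0$. For $w\in U$ and $E=w-w^*$, we have
$$\|\Gamma(w)-w^*\|_\infty\le\|E\|_\infty,\qquad\|\Gamma(w)-w^*-SE\|_\infty\le\frac{2\delta}h\|E\|_\infty=\frac{\|E\|_\infty}{8n}.\tag{15}$$
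For the second bound, note that $\vartheta_\delta(t)$ differs from $t-\delta$ by at most $2\delta$, and only when $t<\delta$. A coordinate of $w$ below $\delta$ differs from the corresponding coordinate of $w^*$ by at least $h$. The first bound also gives $\|w_m'-w^*\|_\infty\le\|w_m-w^*\|_\infty$.

Put $Y_m=m(w_m-w^*)$. Applying (15) at $w_m$ and $w_m'$, we obtain
$$Y_{m+1}=-w^*+QY_m+r_m,\qquad\|r_m\|_\infty\le\frac{\ell+2\ell^2}{8n}\|Y_m\|_\infty\le\frac\ell{4n}\|Y_m\|_\infty,$$
where
$$Q=I-\ell(I-S)+\ell^2(I-S)^2=(1-\ell+\ell^2)I+(\ell-2\ell^2)S+\ell^2S^2 .$$
The entries of $Q$ are nonnegative. For $\zeta=(1,2,\dots,n)$ and $\mathbf 1=(1,\dots,1)$, we have coordinatewise
$$Q\zeta=\zeta-\ell\mathbf 1+\ell^2v_1\le\zeta-\tfrac34\ell\mathbf 1 .$$
The coordinatewise bound $|Y_m|\le(4h/\ell)\zeta$ holds for $m=1$. It persists, because it implies $|Y_{m+1}|\le(4h/\ell)\zeta+(2h-3h+h)\mathbf 1$. Consequently,
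$$\|w_m-w^*\|_\infty\le\frac{4nh}{\ell m},\qquad\|w_m-w^*\|\le Kn^{-\nu}\min\Big\{1,\frac nm\Big\}\le Km^{-\nu}.\tag{16}$$

**Condition (C1) for the component $p$.** At $p=p^j+\tau e_j$, the first component of $A_j$ equals $[\phi(\tau)-\xi(w)]e_j$, where
$$\phi(\tau)=\ell\Big[\Big(\sigma+\frac{h^2}4\Big)\tau+\vartheta_\Delta(\Delta+\tau)\Big],\qquad\xi(w)=\ell\Big(\sqrt\sigma+\frac{h(1+\Delta)}4\Big)(\chi_n(w)-h).$$
Hence $p_m=p^j+\tau_me_j$, with $\tau_1=-(1+\Delta)$. For $w\in U$, we have
$$|\xi(w)|\le2\ell\sqrt\sigma\,\|w-w^*\|_\infty.\tag{17}$$
By (12) and (16), both $|\xi(w_m)|$ and $|\xi(w_m')|$ are at most $8/m$.

The function $\phi$ is nondecreasing and $\frac12$-Lipschitz, with $\phi(0)=0$ and $|\phi(\tau)|\ge\ell\max\{\sigma|\tau|,|\tau|-2\Delta\}$. For $\beta\in(0,1]$, this implies
$$|\tau|\ge4\beta^\nu\quad\Longrightarrow\quad|\phi(\tau)|\ge\tfrac\ell2\beta^{1-\nu}|\tau|.\tag{18}$$
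Indeed, if $\beta^\nu\le\Delta$, then $\sigma\ge\beta^{1-\nu}$. Otherwise, $|\tau|-2\Delta\ge|\tau|/2$.

The recursion (3) reads
$$(m+1)\tau_{m+1}=-(1+\Delta)+m\big[\tau_m-\phi\big(\tau_m-\phi(\tau_m)+\xi(w_m)\big)+\xi(w_m')\big].$$
Since $\tau-\phi(\tau)$ lies between $\tau/2$ and $\tau$, it follows that
$$(m+1)|\tau_{m+1}|\le m|\tau_m|-m|\phi(\tau_m/2)|+14 .$$
If $m|\tau_m|\ge(56/\ell)m^{1-\nu}$, then (18) with $\beta=1/m$ shows that the right side is at most $m|\tau_m|$. Otherwise it is at most $(56/\ell)m^{1-\nu}+14$. By induction, $|\tau_m|\le(56/\ell+14)m^{-\nu}$. With (16), this proves (C1).

**Condition (C2).** Write $x^j(\beta)=(p,w)$ and $E=w-w^*$. The equation $\ell(w-\Gamma(w))+\beta w=0$ and monotonicity show that $w\in U$. Moreover,
$$(\ell+\beta)E=\ell(\Gamma(w)-w^*)-\beta w^* .$$
Thus $|E_k|\le|E_{k-1}|+2h\beta/\ell$, with $E_0=0$. Therefore $\|E\|_\infty\le2nh\beta/\ell$ and $\|E\|\le Kn^{-\nu}\min\{1,n\beta\}\le K\beta^\nu$. By (12) and (17), $|\xi(w)|\le4\beta$.

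The equation for $p$ forces $p=p^j+\tau e_j$ with $\phi(\tau)+\beta\tau=\xi(w)-\beta(1+\Delta)$. Hence $|\phi(\tau)|\le6\beta$, and (18) gives $|\tau|\le(12/\ell)\beta^\nu$. This proves (C2).

**The index $j$ stays hidden.** Take $d\ge n+48Jn^2/\delta^2$. Choose the orthonormal system $(v_k)$ uniformly at random, independently of the random seed of the method.

Consider a modified oracle that, in round $t\le n$, evaluates (14) with $\chi_k$ replaced by $0$ for all $k\ge t$. Its answers do not depend on $j$, and in round $t$ they involve only $v_1,\dots,v_t$. Against this oracle, a query $(p,w)$ of round $t$ is determined by the seed and $v_1,\dots,v_{t-1}$. Given these, each $v_k$ with $k\ge t$ is uniform on the unit sphere of a space of dimension $d-t+1$. By Markov's inequality,
$$\mathbb P\big(|\langle v_k,\Pi w\rangle|>\delta\big)\le\frac{16}{\delta^2(d-n)} .$$
There are at most $Jn^2$ such events, so with probability at least $2/3$ none occurs. In that case, by induction on the round, the true answers agree with the modified ones for both values of $j$.

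The output is then the same for $j=1$ and $j=2$. By (13), it is at distance at least $\sqrt\Delta$ from one of the two solutions. Hence, for some $j$, the error is at least $\sqrt\Delta$ with probability at least $1/3$. By averaging, the same is true for some fixed system $(v_k)$. □

**Remark 1.** On Example 1, an iteration of (2) takes two rounds. Theorem 2 therefore applies to (2) with any prescribed contraction and any adaptive choice of weights. By Theorems 1 and 2, guaranteeing the accuracy $Rn^{-\nu}$, which the best single run reaches in $n$ steps, takes of order $n^{(2\nu+2)/(2\nu+1)}$ rounds. This exponent equals $4/3$ at $\nu=1$ and tends to $2$ as $\nu\to0$.

In the affine example, the sign is hidden in the middle of the chain, so that adjoints do not reveal it either.

**Example 2.** Keep $h$ and $\ell$ from Example 1, and put $n'=3n+1$. If $\nu\le1/2$, set $a_k=k^{-\nu-1/2}$ for $k\le n$. If $\nu>1/2$, set $a_1=1$. All remaining $a_k$ are zero. In both cases, $\sum_ka_k\ge q_n/K$.

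Let $C=H=(\mathbb R^2)^n\times\mathbb R^{3n+1}$ and $u=0$. For $k\le n$, fix unit vectors $f_k^1,f_k^2$ in the $k$th plane with
$$\langle f_k^1,f_k^2\rangle=\frac{a_k-h}{a_k+h}.\tag{19}$$
For $n<k\le n'$, put $f_k^1=v_k$ and $f_k^2=-v_k$, where the $v_k$ are orthonormal vectors in the last factor. Then (19) holds for all $k\le n'$. With $f_{n'+1}^i=0$ and a hidden index $j\in\{1,2\}$, define
$$B_ix=\ell\sum_{k=1}^{n'}\langle f_k^i-f_{k+1}^i,x\rangle f_k^i,\qquad x^*=\sum_{k=1}^{n'}(a_k+h)f_k^j,\qquad A_ix=B_i(x-x^*).$$

**Theorem 3.** *Let $N\ge2$, $n\ge4$, $C=H=\mathbb R^{5n+1}$ and $u=0$. Consider a deterministic method for affine operators $A_ix=B_ix-b_i$. Suppose that it is given all $b_i$, and that it receives all $B_ix$ and $B_i^Tx$ at $n$ adaptively chosen points $x$. Then there are monotone $1$-Lipschitz affine operators with a common zero such that some index $j$ satisfies both (C1) and (C2), and the error of the method is at least*
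$$K^{-1}R\,(n^{-\nu-1/2}q_n)^{1/2}.$$
*For $\nu=1$, one may also require that $x^*=B_j\eta$ with $\|\eta\|\le R$.*

**Proof.** We use Example 2. As before, it suffices to treat $N=2$, with some $K$ in place of $R$.

On the span of the orthonormal system $(f_k^i)_k$, the matrix $B_i/\ell$ is the identity minus a shift. It vanishes on the orthogonal complement. Thus $B_i$ is monotone and $\|B_i\|\le\mu/3$. Since $x^*\in F\subseteq x^*+\ker B_j$ and $x^*\perp\ker B_j$, we have $x^*=P_F0$.

Observe that $B_j(f_1^j+\dots+f_k^j)=\ell f_k^j$, and that $a_k+h\le Kk^{-\nu-1/2}$ for $k\le n'$. Splitting the expansion of $x^*$ after $m$ terms therefore gives $x^*=B_j\eta+r$, with
$$\|r\|\le Km^{-\nu},\qquad\|\eta\|\le\frac1\ell\Big(\sum_{k\le m}a_k\sqrt k+h\min\{m,n'\}^{3/2}\Big)\le Km^{1-\nu}.$$
For $\nu=1$, the choice $m=n'$ gives $r=0$ and the last assertion of the theorem.

The matrix $Z=I-B_j+B_j^2$ has norm at most $1$ by Lemma 1, and $B_j=(I-Z)(I-B_j)^{-1}$. Hence
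$$\|x_m^j-x^*\|=\Big\|\frac1m\sum_{k=0}^{m-1}Z^kx^*\Big\|\le\|r\|+\frac{4\|\eta\|}m\le Km^{-\nu}.$$
With $m=\lceil1/\beta\rceil$, we likewise obtain
$$\|x^j(\beta)-x^*\|=\|\beta(B_j+\beta I)^{-1}x^*\|\le\|r\|+2\beta\|\eta\|\le K\beta^\nu .$$
Thus (C1) and (C2) hold for either $j$ and every system $(v_k)$.

By (19), the right-hand sides are
$$b_i=\ell\sum_{k\le n}(a_k-a_{k+1})f_k^i+\ell hf_{n'}^j.\tag{20}$$
Take $j=1$ and fix $v_{n'}$, which determines $b_1$ and $b_2$. After the method submits its $t$th query, choose $v_{n+t}$ and $v_{n'-t}$ orthonormal, and orthogonal to the first $t$ queries and to all previously chosen $v_k$. The dimension $3n+1$ permits this for $t\le n$.

The $t$th query will then be orthogonal to all $v_k$ with $n+t\le k\le n'-t$. Its answers therefore involve only vectors already chosen, so the construction is consistent. At the end, every query is orthogonal to $v_{2n}$ and $v_{2n+1}$.

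Form a second instance by taking $j=2$ and replacing $v_k$ by $-v_k$ for all $k>2n$. By (20), the vectors $b_i$ do not change. Each $B_i$ changes only by a multiple of $v_{2n}v_{2n+1}^T$. So all answers, and hence the output, are the same for both instances. By (19), the squared distance between the two solutions is at least
$$\sum_{k\le n}(a_k+h)^2\|f_k^1-f_k^2\|^2=4h\sum_{k\le n}(a_k+h)\ge hq_n/K .$$
On one of the two instances, the error is at least half the distance between the solutions. □

**Remark 2.** The threshold $\nu=1/2$ parallels Kato's theorem [20] that the fractional powers of a maximal accretive operator and of its adjoint have the same domain for exponents below $1/2$. Our proofs do not use that theorem.

## 4. Application to Image Restoration Problems

The experiments in [5] restore an image $x^\dagger\in\mathbb R^d$ from several blurred copies. With blurring matrices $D_i$ and exact data $b_i=D_ix^\dagger$, the operators are
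$$A_ix=D_i^T(D_ix-b_i),\qquad i=1,\dots,N.$$
Unlike the operators of Examples 1 and 2, these have a symmetric linear part. When $C=\mathbb R^d$, the best single run can then be matched on every instance, by the classical minimal error principle behind Craig's method [21].

In this case, the run (3) satisfies $x_m^i=u+D_i^T\eta_m^i$, where
$$\eta_1^i=0,\qquad\eta_{m+1}^i=\frac m{m+1}\big(\eta_m^i-\lambda_m^i(D_iy_m^i-b_i)\big)$$
and $\lambda_m^i,y_m^i$ come from the step at $x_m^i$. Computing $\eta_m^i$ needs no additional matrix products.

**Proposition 1.** *Let $C=\mathbb R^d$ and $b_i=D_ix^\dagger$ for all $i$. Let $\hat x$ be the projection of $u$ onto*
$$\{x:\langle\eta_n^i,D_ix-b_i\rangle=0,\ i=1,\dots,N\}.$$
*Then $\|\hat x-x^\dagger\|\le\min_i\|x_n^i-x^\dagger\|$.*

**Proof.** Let $W$ be the span of the vectors $D_i^T\eta_n^i=x_n^i-u$. The displayed set equals $x^\dagger+W^\perp$. Hence $\hat x=u+P_W(x^\dagger-u)$, which is the point of $u+W$ nearest to $x^\dagger$. Every $x_n^i$ belongs to $u+W$. □

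Thus, for unconstrained restoration with exact data, one linear system of size $N$ produces an image whose peak signal-to-noise ratio is at least that of every single-blur restoration after $n$ steps. By Theorem 3, this guarantee does not extend to nonsymmetric monotone linear systems for any deterministic method, even if constant factors are allowed in both the error and the cost.

## 5. Conclusions

We determined how closely a method with several monotone Lipschitz operators can approach the rate $n^{-\nu}$ of an unknown regular one among them. The optimal worst-case exponent is $\nu(2\nu+1)/(2\nu+2)$, which is smaller than $\nu$ for every $\nu\in(0,1]$. For unconstrained affine problems and deterministic methods, the exponent is $\min\{\nu,(2\nu+1)/4\}$, with an extra factor $\sqrt{\log n}$ in the error at $\nu=1/2$. The convergence theorem of [5] therefore cannot be strengthened to match the best single operator in general, whereas this is possible for unconstrained least squares with exact data.

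The lower bounds use instances, and dimensions, that depend on $n$. Algorithm 1 needs $R$ and $\nu$, and we have not determined whether its factor $N^2$ in the number of evaluations is necessary.
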